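\documentclass{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Regret}{\mathtt{Regret}}

\begin{document}
\title{A One-Lemma Proof for Online Control\\ with Adversarial Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Agarwal, Bullins, Hazan, Kakade and Singh that a known linear system can be controlled efficiently with regret $O(\sqrt{T}\log T)$ under adversarial disturbances and convex costs. The proof concerns their algorithm and rests on one lemma: the cost of a round is a convex Lipschitz function of the past inputs, measured in an exponentially weighted maximum norm. All comparisons between trajectories then become entrywise comparisons of their inputs. With a smaller step size, the same argument gives regret $O(\sqrt{T\log T})$.
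\end{abstract}

\section{Introduction}

We revisit the problem of steering the system
\begin{equation}\label{eq:lds}
x_{t+1}=Ax_t+Bu_t+w_t
\end{equation}
when an adversary picks both the disturbances $w_t$ and the convex costs $c_t(x_t,u_t)$. Agarwal et al.~\cite{ABHKS} showed that a gradient method competes with every strongly stable linear controller, up to regret of order $\sqrt T$ times logarithmic factors. Their algorithm is brief, but its analysis takes eight auxiliary results. Two difficulties account for this.

{\bf Challenge 1.} Three trajectories are involved: the algorithm's, the comparator's, and a truncated one on which gradients are computed. All three must be bounded, since the costs are only locally Lipschitz, and they must be compared with one another.

{\bf Challenge 2.} The current state depends on every earlier policy. Treating this as a loss with memory $H\approx\log T$ requires further Lipschitz estimates and loses powers of $H$. Indeed, the estimates displayed in \cite{ABHKS} yield $\sqrt T\log^{3.5}T$, although the theorem there is stated with a single logarithm.

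\paragraph{Our contributions.}
We regard the three trajectories as responses of one stable system to three input sequences, and we compare only the inputs. In a norm that discounts old inputs, one geometric series handles both challenges.
\begin{enumerate}
\item We prove the main theorem of \cite{ABHKS}, for the same algorithm, costs and comparators, with the single logarithm. The proof takes about a page and invokes no result from online learning or control.
\item The bound is explicit and holds for every step size. Tuning it gives $O(\sqrt{T\log T})$.
\end{enumerate}
The printed statement in \cite{ABHKS} needs its parameters normalized, and its $O(1)$ complexity must be read up to logarithms. Section~\ref{sec:params} gives the details.

\section{Related Work}

\paragraph{Online Learning:}
The telescoping argument for gradient descent, which we reproduce, is due to Zinkevich~\cite{Zin}. The principle that a slowly moving learner pays little for its past appears in Even-Dar, Kakade and Mansour~\cite{EKM} and in Anava, Hazan and Mannor~\cite{AHM}. We rely on it too.

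\paragraph{Disturbance-Action Control:}
The algorithm, the policy class and the expansion of a linear controller in past disturbances are taken from \cite{ABHKS}. Simchowitz, Singh and Hazan~\cite{SSH} work with the input--output map of the system, as we do, and then apply learning with memory. The textbook treatment of Hazan and Singh~\cite{HS} has separate arguments for approximating linear policies, bounding the states, and comparing true with counterfactual costs. Cassel, Cohen and Koren~\cite{CCK} replace memory by a movement cost.

\paragraph{Sharper Analyses:}
Closest to our proof is that of Kumar, Dean and Kleinberg~\cite{KDK}, who obtain $O(\sqrt T)$ regret for follow-the-regularized-leader over policies of unbounded length. They put weighted norms on histories of \emph{policy parameters}, prove a general theorem on unbounded memory, and then estimate its constants for control. Our norm is on \emph{inputs}, disturbances included, so it also measures truncation errors and applies to controllers outside the policy class. Lin et al.~\cite{Lin} use the decaying influence of old parameters to avoid a factor of the memory length, for a different algorithm and smooth costs.

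Xu~\cite{Xu} gives a short reduction from control to learning with switching costs, and improves the dependence on the stability margin. That reduction handles the gap between the played trajectory and a fixed-policy trajectory. To reach the theorem of \cite{ABHKS} from it, one must still bound the trajectories, their sensitivity to the parameters, and the effects of truncation. Here one lemma does all four jobs. We claim a simpler proof, and no new rate for the problem.

\paragraph{Fading Memory:}
Weighted supremum norms on past inputs, and the continuity of stable linear systems in them, are classical; see Boyd and Chua~\cite{BC}. Our lemma is a quantitative instance of this fact. What we add is the observation that the regret analysis needs no other perturbation estimate.

\section{Problem Setting}

\subsection{Interaction Model}
The matrices $A,B$ are known, $x_0=0$, and $T\ge2$. In round $t=0,\dots,T-1$ the controller sees $x_t$ and picks $u_t$. It then learns $c_t$ and $x_{t+1}$, and hence $w_t$. We write $J_T(\mathcal A)=\sum_{t<T}c_t(x_t,u_t)$ for the total cost of an algorithm, and $J_T(K)$ for that of the rule $u_t=-Kx_t$ on the same costs and disturbances. Our bounds hold for each realized sequence, so the adversary may be adaptive.

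\subsection{Assumptions}
The following hypotheses come from \cite{ABHKS}. The bounds on $\|A\|$ and $|c_t|$ assumed there will not be needed.

\begin{assumption}\label{a1}
$\|B\|\le\kappa_B$, and $\|w_t\|\le W$ for all $t$.
\end{assumption}

\begin{assumption}\label{a2}
Each $c_t$ is convex, and $\|x\|,\|u\|\le D$ implies $\|\nabla_xc_t(x,u)\|,\|\nabla_uc_t(x,u)\|\le GD$.
\end{assumption}

\begin{definition}[\cite{Cohen}]
Let $0<\gamma<1$. A matrix $K$ is $(\kappa,\gamma)$-strongly stable if $A-BK=Q\Lambda Q^{-1}$ with $\|\Lambda\|\le1-\gamma$ and $\|K\|,\|Q\|,\|Q^{-1}\|\le\kappa$.
\end{definition}

We use only the immediate consequences
\begin{equation}\label{eq:stable}
\kappa\ge1,\qquad \|K\|\le\kappa,\qquad \|(A-BK)^j\|\le\kappa^2(1-\gamma)^j\quad(j\ge0).
\end{equation}

\subsection{Regret Formulation}
With $\K$ the set of $(\kappa,\gamma)$-strongly stable matrices,
\[
\Regret=J_T(\mathcal A)-\min_{K^*\in\K}J_T(K^*).
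\]
As in \cite{ABHKS}, the algorithm is given one matrix $K\in\K$, which is fixed from now on.

\subsection{Proof Techniques and Overview}

\paragraph{One system:}
Any control can be written as $u_t=-Kx_t+p_t$ for some offset $p_t$. So every trajectory, including that of a different gain $K^*$, is a response of the loop closed by $K$ to offsets and disturbances.

\paragraph{One norm:}
The input sequences that we compare are close in the recent past and bounded in the distant past. They are therefore close in a maximum norm with decaying weights. This can be checked one entry at a time, without returning to the states.

\subsection{Roadmap}
Section~\ref{sec:prelim} sets up the notation and states the lemma. Section~\ref{sec:main} proves the theorem and then the lemma.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $d$ for the larger of the state and control dimensions. Gradients and projections of matrices refer to the Frobenius norm $\|\cdot\|_F$. We set $w_s=0$ for $s<0$. As in \cite{ABHKS}, $O(\cdot)$ and $\Theta(\cdot)$ hide polynomial factors in $\gamma^{-1},\kappa_B,\kappa,d$.

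Fix a radius $a\ge2\kappa^3$ and an integer $H\ge\gamma^{-1}\log T$, and put
\[
U=\frac{aW}{\gamma},\qquad R=W\sqrt H,\qquad C=\frac{5\kappa^3(1+\kappa_B)}{\gamma},\qquad L=4GC^2U .
\]

\subsection{A Disturbance-Action Policy Class}
Stack the last $H$ disturbances into the column vector $\phi_s=(w_{s-1};\dots;w_{s-H})$. The policy with parameter $M=[M^{[1]}\ \cdots\ M^{[H]}]$ plays $u_s=-Kx_s+M\phi_s$. Parameters range over
\[
\M=\{M:\ \|M^{[i]}\|\le a(1-\gamma)^{i-1}\text{ for }i=1,\dots,H\}.
\]
For $M\in\M$, summing over the blocks gives
\begin{equation}\label{eq:sizes}
\|\phi_s\|\le R,\qquad \|M\phi_s\|\le U,\qquad \|M\|_F^2\le da^2/\gamma .
\end{equation}
Note also that $\|w_s\|\le U$.

\subsection{Evolution of State}
An \emph{input sequence} $\xi$ consists of pairs $\xi_s=(p_s,q_s)$ for $s\ge0$. It drives the system
\begin{equation}\label{eq:driven}
x_0=0,\qquad u_s=-Kx_s+p_s,\qquad x_{s+1}=Ax_s+Bu_s+q_s .
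\end{equation}
Let $F_t(\xi)=c_t(x_t,u_t)$ be the resulting cost in round $t$. With $\|\xi_s\|=\max(\|p_s\|,\|q_s\|)$ and $\lambda=1-\gamma/2$, define the \emph{fading norm} of $(\xi_0,\dots,\xi_t)$ by
\[
|\xi|_t=\max_{0\le j\le t}\lambda^j\|\xi_{t-j}\| .
\]
We call $j$ the \emph{age} of the entry $\xi_{t-j}$. Since $\lambda^j\le e^{-\gamma j/2}$, the weights satisfy
\begin{equation}\label{eq:weights}
j\lambda^j\le1/\gamma\quad(j\ge0),\qquad\qquad \lambda^j\le1/\sqrt T\quad(j\ge H).
\end{equation}

\begin{lemma}[Fading Memory]\label{lem:fading}
$F_t$ is convex, and $|F_t(\xi)-F_t(\xi')|\le L\,|\xi-\xi'|_t$ whenever $|\xi|_t,|\xi'|_t\le2U$.
\end{lemma}

\subsection{Idealized Setting}
The \emph{ideal cost} $g_t(M)$ of \cite{ABHKS} is what policy $M$ would pay in round $t$ had it been started from the zero state at time $t-H-1$.\footnote{This is the verbal definition in \cite[Definitions 4.4 and 4.5]{ABHKS}. The transfer matrix displayed there has an index slip that drops the most recent offset. We also omit a stray term $c_t$ from the action in their Algorithm~1.} Starting from zero amounts to erasing the earlier inputs, so
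\[
g_t(M)=F_t(\xi^{t,M}),\qquad\text{where}\quad
\xi^{t,M}_s=\begin{cases}(M\phi_s,\,w_s)&\text{if }s\ge t-H-1,\\ (0,0)&\text{otherwise.}\end{cases}
\]

\section{Algorithm \& Main Result}\label{sec:main}

\begin{algorithm}[ht]
\caption{The online controller of Agarwal et al.~\cite{ABHKS}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $K\in\K$, step size $\eta>0$, any $M_0\in\M$.
\FOR{$t=0,\dots,T-1$}
\STATE Play $u_t=-Kx_t+M_t\phi_t$.
\STATE Receive $c_t$ and $x_{t+1}$, and compute $w_t$ from \eqref{eq:lds}.
\STATE Update $M_{t+1}=\Pi_\M\big(M_t-\eta\nabla g_t(M_t)\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main Theorem]\label{thm:main}
Under Assumptions~\ref{a1} and~\ref{a2}, for every $\eta>0$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\Regret\le\frac{2da^2}{\gamma\eta}+\frac{2\eta L^2R^2T}{\gamma}+2LU\sqrt T .
\end{equation}
In particular, let $a=O(1)$ and $H=O(\log T)$. Then $\eta=\Theta(GW^2\sqrt T)^{-1}$ gives
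\[
\Regret\le O\big(GW^2\sqrt T\log T\big),
\]
and $\eta=\Theta(GW^2\sqrt{T\log T})^{-1}$ gives $\Regret\le O(GW^2\sqrt{T\log T})$. The algorithm has at most $Hd^2$ parameters. A round takes one gradient of $c_t$, $O(H^2)$ arithmetic operations, and $H$ singular value decompositions of size at most $d\times d$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:fading} to three pairs of input sequences and then sum over the rounds.

\medskip\noindent\emph{Two ideal inputs.}
The map $M\mapsto\xi^{t,M}$ is affine. By \eqref{eq:sizes}, $|\xi^{t,M}|_t\le U$ for $M\in\M$, and $|\xi^{t,M}-\xi^{t,N}|_t\le R\|M-N\|_F$ for all $M,N$. By the lemma, $g_t$ is convex, and it is $LR$-Lipschitz on a neighborhood of $\M$. As projection is nonexpansive,
\begin{equation}\label{eq:grad}
\|\nabla g_t(M_t)\|_F\le LR,\qquad \|M_{t+1}-M_t\|_F\le\eta LR .
\end{equation}

\medskip\noindent\emph{The algorithm and an ideal input.}
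The algorithm's input is $(M_s\phi_s,w_s)_s$, with entries of norm at most $U$. Compare it with $\xi^{t,M_t}$. At an age $j\le H+1$ they differ by $\|(M_{t-j}-M_t)\phi_{t-j}\|\le j\eta LR^2$, using \eqref{eq:grad}. At greater ages they differ by at most $U$. The lemma and \eqref{eq:weights} give
\begin{equation}\label{eq:played}
c_t(x_t,u_t)-g_t(M_t)\le\frac{\eta L^2R^2}{\gamma}+\frac{LU}{\sqrt T}.
\end{equation}

\medskip\noindent\emph{The comparator and an ideal input.}
Let $K^*\in\K$ have trajectory $(x^*_s,u^*_s)$. Its input is $(p^*_s,w_s)_s$, where
\[
p^*_s=(K-K^*)x^*_s=\sum_{i\ge1}M_*^{[i]}w_{s-i},\qquad M_*^{[i]}=(K-K^*)(A-BK^*)^{i-1}.
\]
By \eqref{eq:stable}, $\|M_*^{[i]}\|\le2\kappa^3(1-\gamma)^{i-1}$. Hence $\|p^*_s\|\le U$, and the first $H$ blocks form a matrix $M_*\in\M$. Compare this input with $\xi^{t,M_*}$. At an age $j\le H+1$ they differ by the terms with $i>H$, whose sum has norm at most $U(1-\gamma)^H\le U/\sqrt T$. At greater ages they differ by at most $U$. The lemma and \eqref{eq:weights} give
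\begin{equation}\label{eq:comp}
g_t(M_*)-c_t(x^*_t,u^*_t)\le\frac{LU}{\sqrt T}.
\end{equation}

\medskip\noindent\emph{Summation.}
Write $\nabla_t=\nabla g_t(M_t)$. Squaring $\|M_{t+1}-M_*\|_F\le\|M_t-\eta\nabla_t-M_*\|_F$ and using convexity and \eqref{eq:grad}, we get
\begin{equation}\label{eq:ogd}
g_t(M_t)-g_t(M_*)\le\langle\nabla_t,M_t-M_*\rangle
\le\frac{\|M_t-M_*\|_F^2-\|M_{t+1}-M_*\|_F^2}{2\eta}+\frac{\eta L^2R^2}{2}.
\end{equation}
Add \eqref{eq:played}, \eqref{eq:comp} and \eqref{eq:ogd}, and sum over $t$. The squared distances telescope, and $\|M_0-M_*\|_F^2\le4da^2/\gamma$ by \eqref{eq:sizes}. This proves \eqref{eq:main}. When $a=O(1)$ and $H=O(\log T)$, its right side is
\[
O\big(\eta^{-1}+\eta\,G^2W^4\,T\log T+GW^2\sqrt T\big),
\]
and both rates follow.

\medskip\noindent\emph{Implementation.}
The ideal state and action are computed by at most $H+2$ steps of \eqref{eq:driven}, each taking $O(H)$ operations. The chain rule through these steps gives $\nabla_t$ at the same cost. Since $\M$ is a product of spectral-norm balls, $\Pi_\M$ clips the singular values of each block.
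\end{proof}

\subsection{Bounding the Lipschitz Constant}

\begin{proof}[Proof of Lemma~\ref{lem:fading}]
Solving \eqref{eq:driven} gives
\[
x_t=\sum_{j=1}^t(A-BK)^{j-1}(Bp_{t-j}+q_{t-j}),\qquad u_t=p_t-Kx_t .
\]
Both are linear in $\xi$, so $F_t$ is convex. We have $\|\xi_{t-j}\|\le\lambda^{-j}|\xi|_t$, $1-\gamma\le\lambda^2$ and $\lambda\ge1/2$. Hence \eqref{eq:stable} yields
\[
\|x_t\|\le\kappa^2(1+\kappa_B)\,|\xi|_t\sum_{j\ge1}\lambda^{j-2}\le\frac{4\kappa^2(1+\kappa_B)}{\gamma}\,|\xi|_t,
\qquad \|u_t\|\le|\xi|_t+\kappa\|x_t\| .
\]
Thus $\|x_t\|,\|u_t\|\le C|\xi|_t$ for every input sequence. Applied to $\xi$ and $\xi'$, this lets us use Assumption~\ref{a2} with $D=2CU$ on the segment between their outputs $(x_t,u_t)$ and $(x'_t,u'_t)$. Applied to $\xi-\xi'$, it then gives
\[
|F_t(\xi)-F_t(\xi')|\le2GCU\big(\|x_t-x'_t\|+\|u_t-u'_t\|\big)\le4GC^2U\,|\xi-\xi'|_t .\qedhere
\]
\end{proof}

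The proof of Theorem~\ref{thm:main} is now complete.

\subsection{The Original Parameters}\label{sec:params}
Theorem~\ref{thm:main} specializes to \cite[Theorem 5.1]{ABHKS} as follows.

\paragraph{Radius and memory:}
The choices in \cite{ABHKS} are $a=\kappa^3\kappa_B(1-\gamma)$ and $H=2\kappa_B\kappa^3\gamma^{-1}\log T$, which we round up. They meet our conditions once $\kappa_B(1-\gamma)\ge2$. This can always be arranged by running the algorithm with $\max(\kappa_B,4)$ and $\min(\gamma,1/2)$, which preserves the assumptions and can only enlarge $\K$. Some such normalization is implicit in \cite{ABHKS}, where $M_*\in\M$ is used. Without it the regret can be linear (Appendix~\ref{app}).

\paragraph{Step size:}
The printed step size is $\Theta(GW\sqrt T)^{-1}$, for which \eqref{eq:main} gives $O(G(W+W^3\log T)\sqrt T)$. This is the stated bound in units where $W=1$. In arbitrary units the step size should have $W^2$ in place of $W$, as in Theorem~\ref{thm:main}. With the printed power, the stated bound cannot hold uniformly in $W$ (Appendix~\ref{app}).

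\paragraph{Complexity:}
The algorithm stores $H=\Theta(\log T)$ matrices by definition. The $O(1)$ space and time in \cite{ABHKS} must therefore hide powers of $\log T$, which Theorem~\ref{thm:main} makes explicit.

\subsection{Removing the Logarithm}
The remaining logarithm comes only from $R=W\sqrt H$. Weighting the blocks as in \cite{KDK} changes the algorithm slightly and removes it. Let $\sigma=\sqrt{1-\gamma}$. Take $\sigma^{i-1}w_{s-i}$ as the $i$th block of $\phi_s$, and define $\M$ by $\|M^{[i]}\|\le a\sigma^{i-1}$. Then \eqref{eq:sizes} holds with $R=W/\sqrt\gamma$. Dividing the $i$th block of $M_*$ by $\sigma^{i-1}$ keeps $M_*\in\M$ and leaves $M_*\phi_s$ unchanged. The proof of \eqref{eq:main} therefore applies with this $R$, and $\eta=\Theta(GW^2\sqrt T)^{-1}$ gives regret $O(GW^2\sqrt T)$.

\section{Conclusion}
The regret bound of Agarwal et al.\ follows from the usual gradient descent inequality and one property of the stabilized system, namely that its cost is convex and Lipschitz in a fading norm on inputs. The state bounds, the gradient bound, the price of changing policies and both truncation errors all come from that estimate. Transfer matrices and a theory of losses with memory are not needed.

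\appendix
\section{Necessity of the Normalizations}\label{app}
This appendix supports Section~\ref{sec:params} and is not used in the proof of Theorem~\ref{thm:main}.

Take the scalar system $A=B=0$, with $K=0$, $\kappa=1$, $\gamma=3/4$, $w_t=W$ and $c_t(x,u)=(x-u)^2/4$, so that $G=1$. The gain $K^*=-1$ lies in $\K$ and has zero cost. Every controller has $x_t=W$ for $t\ge1$. Hence a controller with $|u_t|\le W/2$ for all $t$ has regret at least $GW^2(T-1)/16$.

\paragraph{Radius:}
With the valid bound $\kappa_B=1$, the printed constraint is $|M^{[i]}|\le4^{-i}$. Then $|u_t|\le W/3$, and the regret is linear for every step size.

\paragraph{Step size:}
Take $\kappa_B=8$, so that $a=2$ is large enough. Let $M_0=0$, $W=1/T$, and $\eta=\theta/(GW\sqrt T)$ for a constant $\theta$. Here $g_t(M)=(w_{t-1}-M\phi_t)^2/4$, and $|M\phi_t|\le8W/3$ on $\M$. Each partial derivative of $g_t$ on $\M$ is thus at most $2W^2$ in absolute value. Projection acts coordinatewise and does not increase absolute values, so
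\[
|M_t^{[i]}|\le2\eta W^2T=\frac{2\theta}{\sqrt T},\qquad |u_t|\le\frac{2\theta HW}{\sqrt T}.
\]
Since $H=O(\log T)$, the last quantity is at most $W/2$ for large $T$. Therefore $\Regret/(GW^2)$ grows linearly in $T$.

\end{document}
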